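# A comparison principle for the time-space elliptic equation of first order mean field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cardaliaguet showed that the value function of a first order mean field game with local coupling is a viscosity solution of a degenerate elliptic equation in time and space. We prove that this scalar equation determines the equilibrium. We work on the torus, with a smooth, strongly convex Hamiltonian of power growth and a smooth coupling of power type, both depending on the position. The equation then satisfies a comparison principle for bounded semicontinuous sub- and supersolutions, and its unique solution is the value function of the game. The density may vanish, and the two growth exponents are unrelated. For a quadratic Hamiltonian with a potential and a position-independent coupling, we deduce the uniform convergence of a monotone scheme whose only unknown is the value function.

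## Introduction

We consider, in $Q=(0,T)\times\mathbb T^d$, the mean field game system

$$
\begin{cases}
-\partial_t\phi+H(x,D\phi)=f(x,m),\\
\partial_t m-\operatorname{div}\big(mH_p(x,D\phi)\big)=0,\\
m(0)=m_0,\qquad \phi(T)=\phi_T .
\end{cases}\tag{1}
$$

In this model, which goes back to Lasry and Lions [20] and to Huang, Malhamé and Caines [15], $m$ is the density of a crowd of deterministic players who dislike congestion, and $\phi$ is the optimal cost of one of them. The coupling $f$ increases with $m$ and vanishes at $m=0$, so the crowd may leave whole regions empty.

Lions [21] noticed that $m$ can be eliminated. One solves the first equation for $m$ and substitutes in the second, which becomes a quasilinear elliptic equation $\mathcal G[\phi]=0$ in the variables $(t,x)$. This is the basis of the regularity results of [22, 9], where it is applied to classical solutions. Ellipticity is lost where $m=0$. Cardaliaguet [6] built a weak solution of (1) by convex duality, and proved [6, Proposition 6.2] that its value function is a viscosity solution of

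$$
\begin{cases}
\min\big\{\mathcal G[\phi],\ -\partial_t\phi+H(x,D\phi)\big\}=0&\text{in }Q,\\
-\partial_t\phi+H(x,D\phi)=f(x,m_0)&\text{at }t=0,\\
\phi=\phi_T&\text{at }t=T.
\end{cases}\tag{2}
$$

We ask whether the converse holds: *can the game be recovered from (2) alone?* A viscosity solution comes with no density and no finite energy, and conservation of mass is tested only where the test function has positive density. The standard uniqueness theory [11] does not apply. The equation has no zeroth order term, its diffusion matrix depends on both $x$ and the gradient, and the square root of this matrix is only $\frac12$-Hölder continuous at the edge of the vacuum.

We show that the answer is yes when $H$ is $C^3$ and strongly convex with growth of order $r>1$, and $f$ is a smooth coupling of power type with growth $m^{q-1}$, $q>1$ (see (H1)–(H3) below). Problem (2) then obeys a comparison principle among bounded semicontinuous functions (Theorem 2.2). Its unique solution is exactly the value function of the weak solution of (1) selected by the criterion of [6] (Theorem 2.3). We ask more smoothness and convexity than [6]. On the other hand, we need neither the relation $r>d(q-1)$ nor the restriction that the leading part of $H$ be independent of $x$.

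The uniqueness theorems for (1) that we know [6, 7, 8, 22, 13] start from a pair $(m,\phi)$ satisfying integral identities. We have found no uniqueness result for (2). A related question, about describing in viscosity terms a value function selected by maximality, is raised in [13] for much rougher data.

The model for our problem is the equivalence of weak and viscosity solutions of the $p$-Laplace and $p(x)$-Laplace equations [17, 18]. Like Julin and Juutinen [16], we turn viscosity inequalities into integral ones by inf- and sup-convolution. However, Euclidean convolutions move the boundary of the vacuum when $H$ depends on $x$, and this is where the coefficients are singular. We apply instead the Lax–Oleinik semigroup of $H$ to each time slice. It transports the quantity $-\partial_t\phi+H$ exactly, and it creates an error proportional to the density, which therefore disappears in the vacuum. Hamilton–Jacobi flows have been used in a similar spirit for Aronsson equations [19, 2]. The Lasry–Lions monotonicity argument then shows that there are no players where a subsolution exceeds a supersolution, and there we conclude by a first order argument. That last step needs a one-sided modulus of continuity, which we obtain by a variant of Barles' weak Bernstein method [3].

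Since it holds for semicontinuous functions, the comparison principle makes the method of Barles and Souganidis [4] available. For $H=\frac12|p|^2-\ell(x)$ and $f=f(m)$, we give a monotone scheme in the single unknown $\phi$ and prove that it converges uniformly (Theorem 6.1). By contrast, the schemes of [1, 14] for second order games and of [10] for nonlocal couplings discretize a coupled system.

Section 1 lists the assumptions and Section 2 states the main results. The regularizations are studied in Section 3. Sections 4 and 5 contain the proofs of the two main theorems, and Section 6 deals with the scheme.

## 1. Notations and assumptions

**Notations.** Functions on $\mathbb T^d$ are seen as periodic functions on $\mathbb R^d$. We write $z=(t,x)$, $D$ for the space gradient, $\nabla=(\partial_t,D)$ and $\langle p\rangle=(1+|p|^2)^{1/2}$. The exponents conjugate to $r,q$ are $r',q'$. The letters $c,C$ denote positive constants, and $a\asymp b$ means $cb\le a\le Cb$. The superscript $ac$ denotes the absolutely continuous part of a measure.

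**Assumptions.** The following conditions are in force in the whole paper.

**(H1)** The coupling $f:\mathbb T^d\times[0,\infty)\to[0,\infty)$ is continuous and strictly increasing in $m$, with $f(x,0)=0$. For some $q>1$,
$$cm^{q-1}-C\le f(x,m)\le Cm^{q-1}+C .$$
Let $M(x,\cdot)$ be the inverse of $f(x,\cdot)$, extended by $0$ to $(-\infty,0]$. The function $\mu(x,\lambda)=\log M(x,e^\lambda)$ is $C^2$ on $\mathbb T^d\times\mathbb R$, has bounded first and second derivatives, and satisfies $\mu_\lambda\ge c$.

**(H2)** The Hamiltonian $H$ is $C^3$ and, for some $r>1$,
$$H_{pp}\ge c\langle p\rangle^{r-2}I,\qquad |D_x^jD_p^kH|\le C\langle p\rangle^{r-k}\quad(j+k\le3).$$

**(H3)** The functions $m_0\ge0$ and $\phi_T$ are continuous on $\mathbb T^d$.

Typical examples are $f=c(x)m^{q-1}$ and $H=(1+a(x)p\cdot p)^{r/2}+b(x)\cdot p-\ell(x)$, with smooth coefficients, $c>0$ and $a$ positive definite. The Hamiltonian $|p|^r$ with $r\ne2$ is excluded because of its behavior at $p=0$. We do not normalize the mass of $m_0$.

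For $\alpha>0$ let $\chi=M/M_\alpha$ and $\nu=M_x/M$. By (H1),
$$
\chi\asymp\alpha,\qquad |\nu|+|D_x(\log\chi,\nu)|+\alpha\,|\partial_\alpha(\log\chi,\nu)|\le C, \tag{3}
$$
$$
\lambda^{c}\le M(x,\lambda\alpha)/M(x,\alpha)\le\lambda^{C}\qquad(\lambda\ge1). \tag{4}
$$
We set $F(x,m)=\int_0^mf(x,s)\,ds$ and $F^*(x,\alpha)=\sup_{m\ge0}\{\alpha m-F(x,m)\}$.

The Lagrangian is $L(x,v)=\sup_p\{-p\cdot v-H(x,p)\}$. By (H2), for $C$ large and $v=-H_p(x,p)$,
$$
H(x,p)+C\asymp L(x,v)+C\asymp\langle p\rangle^r\asymp\langle v\rangle^{r'}, \tag{5}
$$
$$
|L_x|+|L_{xx}|\le C\langle p\rangle^r,\qquad|L_{xv}|\le C\langle p\rangle,\qquad|L_{vv}|\le C\langle p\rangle^{2-r}. \tag{6}
$$

Let $a_h(x,y)$ be the least action $\int_0^hL(\gamma,\dot\gamma)$ of a curve going from $x$ to $y$ in $\mathbb T^d$. We use the following classical facts [5, 12]. The function $a_h$ is semiconcave on $\mathbb T^d\times\mathbb T^d$. Minimizers exist and, with $p=-L_v(\gamma,\dot\gamma)$, they solve $\dot\gamma=-H_p$, $\dot p=H_x$. In particular $H$ is constant along them.

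We also use the super-optimality principle. Let $v$ be bounded and lower semicontinuous on $\overline Q$, with $-\partial_tv+H(x,Dv)\ge0$ in $Q$ in the viscosity sense. If $v$ is continuous, or if the inequality also holds at $t=0$, then
$$
v(t,x)\ge\min_y\{v(t+h,y)+a_h(x,y)\}\qquad(0\le t<t+h\le T). \tag{7}
$$
This follows by comparing $v$ with the Lipschitz solutions given by the Lax–Oleinik formula, for smooth data increasing to $v(t+h,\cdot)$.

## 2. The time-space elliptic problem

### 2.1. Definition of solutions and main results

To a function $\xi$ we attach a cost, a density and a velocity:
$$\alpha_\xi=-\partial_t\xi+H(x,D\xi),\qquad m_\xi=M(x,\alpha_\xi),\qquad b_\xi=-H_p(x,D\xi).$$
Where $\alpha_\xi>0$, we set
$$\mathcal G[\xi]=\partial_tm_\xi+\operatorname{div}(m_\xi b_\xi)=M_\alpha(x,\alpha_\xi)\,\mathcal N[\xi].$$
Elsewhere $\mathcal G[\xi]=0$, as in [6]. Explicitly,
$$
\begin{aligned}
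\mathcal N[\xi]&=(\partial_t+b_\xi\cdot D)\alpha_\xi-\chi\operatorname{tr}(H_{pp}D^2\xi)-\chi(\operatorname{tr}H_{xp}+\nu\cdot H_p)\\
&=-\operatorname{tr}(\sigma\sigma^{\mathsf T}\nabla^2\xi)+B,
\end{aligned}\tag{8}
$$
where $\sigma$ and $B$ are the following functions of $(x,\nabla\xi)$:
$$
\sigma=\begin{pmatrix}1&0\\-H_p&(\chi H_{pp})^{1/2}\end{pmatrix},\qquad B=-H_p\cdot H_x-\chi(\operatorname{tr}H_{xp}+\nu\cdot H_p).
$$
Test functions are of class $C^2$, and contact is local and relative to $\overline Q$.

**Definition 2.1.** A bounded upper semicontinuous function $u$ on $\overline Q$ is a *subsolution* if, whenever $\xi$ touches $u$ from above at $(t,x)$ with $t<T$:

- if $t>0$ and $\alpha_\xi>0$, then $\mathcal G[\xi]\le0$;
- if $t=0$, then $\alpha_\xi\le f(x,m_0(x))$.

A bounded lower semicontinuous function $v$ is a *supersolution* if, whenever $\xi$ touches $v$ from below at $(t,x)$ with $t<T$:

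- if $t>0$, then $\alpha_\xi\ge0$ and $\mathcal G[\xi]\ge0$;
- if $t=0$, then $\alpha_\xi\ge f(x,m_0(x))$.

A *viscosity solution* of (2) is a function that is both, and equals $\phi_T$ at $t=T$.

**Theorem 2.2.** *Assume (H1)–(H3). If $u$ is a subsolution, $v$ is a supersolution and $u(T,\cdot)\le v(T,\cdot)$, then $u\le v$ in $\overline Q$.*

Following [6, Definition 4.1], a *weak solution* of (1) is a pair $(m,\phi)$ with $0\le m\in L^q(Q)$, $\phi\in C(\overline Q)\cap BV(Q)$, $D\phi\in L^r(Q)$ and $\phi(T)=\phi_T$, such that:

- $-\partial_t\phi+H(x,D\phi)\le f(x,m)$ in distributions, and $-\partial_t\phi^{ac}+H(x,D\phi)=f(x,m)$ a.e. in $\{m>0\}$;
- $mH_p(x,D\phi)\in L^1$, and the continuity equation holds in distributions with $m(0)=m_0$;
- $m\,(\partial_t\phi^{ac}-D\phi\cdot H_p(x,D\phi))$ is integrable, with integral $\int\phi_T\,dm(T)-\int\phi(0)m_0$.

**Theorem 2.3.** *Assume (H1)–(H3). Problem (2) has a unique viscosity solution $\phi$. It belongs to $BV(Q)$ and, with*
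$$m=M\big(x,-\partial_t\phi^{ac}+H(x,D\phi)\big),$$
*the pair $(m,\phi)$ is a weak solution of (1). It is the only weak solution for which $-\partial_t\phi+H(x,D\phi)\ge0$ holds in $Q$ in the viscosity sense.*

A subsolution remains one when $m_0$ is increased. Hence $\phi$ is nondecreasing with respect to both $m_0$ and $\phi_T$. Monotonicity in $\phi_T$ is [6, Proposition 6.1].

### 2.2. Strict test functions and barriers

We call $\xi\in C^2$ a *strict supersolution at $(t,x)$* if $\alpha_\xi>0$ and $\mathcal N[\xi]>0$ there, and also $\alpha_\xi>f(x,m_0)$ when $t=0$. We call it a *strict subsolution at $(t,x)$* if either $\alpha_\xi<0$, or $\alpha_\xi>0$ and $\mathcal N[\xi]<0$, and also $\alpha_\xi<f(x,m_0)$ when $t=0$. Both conditions are open in $(t,x)$.

**Lemma 2.4.** *A bounded upper semicontinuous function is a subsolution if and only if it is never touched from above, at a time $t<T$, by a function that is a strict supersolution at the contact point. The symmetric statement holds for supersolutions.*

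*Proof.* Only the "if" part at $t=0$ needs a proof. Suppose $\xi$ touches from above at $(0,x)$ with $\alpha_\xi>f(x,m_0)$. Then $\xi+\eta t-Rt^2$ also touches from above, and it is a strict supersolution at $(0,x)$ for $\eta>0$ small and $R$ large. In the symmetric case use $\xi-\eta t+Rt^2$, with $\alpha_\xi+\eta\neq0$. ∎

In particular, the usual relaxed form of the boundary condition at $t=0$ gives the same notion of solution.

For smooth $g:\mathbb T^d\to\mathbb R$ and $A$ large depending on $g$, let
$$\psi_g^+=g+e^{AT}-e^{At},\qquad\psi_g^-=g-A(T-t).$$
We have $\alpha_{\psi_g^+}=Ae^{At}+O(1)$, $\mathcal N[\psi_g^+]\ge A^2e^{At}-C(1+Ae^{At})$ and $\alpha_{\psi_g^-}=-A+O(1)$. So $\psi_g^+$ is a strict supersolution and $\psi_g^-$ is a strict subsolution at every point of $\overline Q$. Consequently, subsolutions with $u(T)\le g$ lie below $\psi^+_g$, and supersolutions with $v(T)\ge g$ lie above $\psi_g^-$.

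## 3. Regularization of sub- and supersolutions

In this section $u$ is a subsolution and $v$ is a supersolution.

### 3.1. A one-sided modulus of continuity

**Proposition 3.1.** *Assume $u(T)\le g\le v(T)$ with $g$ smooth. There are a subsolution $\tilde u\ge u$ and a supersolution $\tilde v\le v$, with $\tilde u(T)\le g\le\tilde v(T)$, such that $w=\tilde u$ and $w=\tilde v$ both satisfy*
$$
w(t,x)\le w(s,y)+C\Big(s-t+\frac{|y-x|^{r'}}{(s-t)^{r'-1}}\Big)\qquad(0\le t<s\le T). \tag{9}
$$

*Proof. Step 1: construction.* Let $\psi=\psi_g^+$, so that $u\le\psi$. Replacing $v$ by $\min(v,\psi)$, we may assume $v\le\psi$ and $v(T)=g$. Fix $R\ge1$ with $|u|,|v|,|\psi|\le R/2$. For $0<\kappa\le R^{-2}$ let
$$\Psi(\lambda)=\int_0^\lambda e^{-\kappa s^2/2}\,ds .$$
Then $\frac12\le\Psi'\le1$ on $[-R,R]$. We write $\hat w=\Psi^{-1}(w)$.

Let $H_0(p)=c_0\langle p\rangle^r$, with $c_0>0$ so small that $H(x,\rho p)\ge2H_0(p)-C$ for $\rho\in[\frac12,1]$, and let $H_0^*$ be its convex conjugate. Set
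$$k(\tau,h)=\tau\big(K+H_0^*(h/\tau)\big)\quad\text{for }\tau>0,$$
with $k(0,0)=0$ and $k=+\infty$ otherwise. We shall take $\kappa$ small and then $K$ large. The function $k$ is lower semicontinuous and subadditive, and $k(z)\ge(1+\operatorname{Lip}\hat\psi)|z|$ for large $K$. Define
$$
\tilde u(z)=\Psi\Big(\max_{z'}\{\hat u(z')-k(z-z')\}\Big),\qquad
\tilde v(z)=\Psi\Big(\min_{z'}\{\hat v(z')+k(z'-z)\}\Big),
$$
where $z'\in[0,T]\times\mathbb R^d$.

These functions are respectively upper and lower semicontinuous, and bounded by $R/2$. They satisfy (9) by subadditivity. Moreover $u\le\tilde u\le\psi$, $\tilde v\le v$ and $\tilde v(T)=g$. If $t<T$, the minimum is not attained at time $T$, because there $\hat v(z')+k(z'-z)>\hat\psi(z)\ge\hat v(z)$.

*Step 2: estimates on the coefficients.* The constants in this step do not depend on $\kappa$ or $K$. Fix $(\tau,h)$ with $\tau>0$, and put
$$k=k(\tau,h),\qquad P=(p_0,p)=-\nabla k(\tau,h),\qquad\Lambda=K+\langle p\rangle^r .$$
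Then $-p_0+H_0(p)=K$. We evaluate all coefficients at $(x,\rho P)$ with $\rho\in[\frac12,1]$. For $K$ large,
$$
\alpha=-\rho p_0+H(x,\rho p)\asymp\Lambda,\qquad k\asymp\tau\Lambda,\qquad|h|\le Ck\Lambda^{-1/r}. \tag{10}
$$
In particular $\alpha>\max f(\cdot,m_0)$.

Let $E=|\sigma^{\mathsf T}P|^2$. The first component of $\sigma^{\mathsf T}P$ is $-(\alpha+L(x,-H_p))/\rho$, so $E\ge c\Lambda^2$. By (H2), (3) and (10), the following bounds hold for the quantities themselves and for their first derivatives in $(x,\rho)$:
$$
\text{last $d$ rows of }\sigma=O\big(\Lambda^{1/2}\langle p\rangle^{r/2-1}\big),\qquad E=O(\Lambda^2),\qquad B=O(\Lambda^{2-1/r}).
$$

Now let $\rho=\Psi'(\lambda)$ with $|\lambda|\le R$, so that $|d\rho/d\lambda|\le C\kappa$. At a point where $\hat\xi=\lambda$ and $\nabla\hat\xi=P$,
$$
\rho^{-1}\mathcal N[\xi]=-\operatorname{tr}(\sigma\sigma^{\mathsf T}\nabla^2\hat\xi)+\hat B(x,\lambda),\qquad\hat B=\kappa\lambda E+B/\rho . \tag{11}
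$$
The bounds above give $\partial_\lambda\hat B\ge\kappa\Lambda^2(c-C\kappa-C\Lambda^{-1/r})$ and $|D_x\hat B|\le C\Lambda^2$.

Take $|x'-x|=|h|$ and $\lambda'=\lambda+k$, with $\lambda,\lambda'\in[-R,R]$, and let $\sigma,\sigma'$ be the matrices at $(x,\lambda)$ and $(x',\lambda')$. Then
$$\hat B(x',\lambda')-\hat B(x,\lambda)\ge k\Lambda^2\big(c\kappa-C\kappa^2-C\Lambda^{-1/r}\big).$$
The first row of $\sigma-\sigma'$ vanishes, and $D^2_hk\le C\langle p\rangle^{2-r}/\tau$. Hence
$$
\mathcal E:=\operatorname{tr}\big((\sigma-\sigma')^{\mathsf T}\nabla^2k\,(\sigma-\sigma')\big)\le\frac{C\Lambda}{\tau}(|h|+\kappa k)^2\le Ck\Lambda^2\big(\Lambda^{-2/r}+\kappa^2\big).
$$
Since $\Lambda\ge K$, we can fix $\kappa$ and then $K$ so that, for every $(\tau,h)$,
$$
\hat B(x',\lambda')-\hat B(x,\lambda)\ge\mathcal E. \tag{12}
$$

*Step 3: the viscosity inequalities.* Let $\xi$ touch $\tilde u$ from above at $z_0=(t_0,x)$, with $t_0<T$, and let $z_0'=(t_0',x')$ realize the maximum. If $z_0'=z_0$, then $\xi$ touches $u$ and we are done.

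Otherwise $(\tau,h)=z_0-z_0'$ has $\tau>0$, so $t_0>0$ and $\nabla\hat\xi(z_0)=P$. Put $\lambda=\hat\xi(z_0)$, $\lambda'=\hat u(z_0')=\lambda+k$, and
$$S(z')=z_0+\sigma\sigma'^{-1}(z'-z_0'),\qquad\hat\zeta(z')=\hat\xi(S(z'))+k(S(z')-z').$$
Then $\zeta=\Psi(\hat\zeta)$ touches $u$ from above at $z_0'$, and $\nabla\hat\zeta(z_0')=P$. By (10) and the boundary condition, $t_0'>0$. Therefore $\mathcal N[\zeta](z_0')\le0$. Also
$$\operatorname{tr}(\sigma'\sigma'^{\mathsf T}\nabla^2\hat\zeta)=\operatorname{tr}(\sigma\sigma^{\mathsf T}\nabla^2\hat\xi)+\mathcal E .$$
By (11) and (12), $\mathcal N[\xi](z_0)\le0$.

For $\tilde v$ and $t_0>0$, take $(\tau,h)=z_0'-z_0$ and $\hat\zeta(z')=\hat\xi(S(z'))-k(z'-S(z'))$. By Step 1, $t_0'<T$. The higher of the two levels is now the one at $z_0$, and $\mathcal E$ enters with the opposite sign. So (12) gives $\mathcal N[\xi](z_0)\ge0$, while $\alpha_\xi>0$ by (10). Finally, if $t_0=0$ and $z_0'\ne z_0$, then $D\hat\xi=p$ and $\partial_t\hat\xi\le p_0$. Hence $\alpha_\xi>f(x,m_0)$ by (10). ∎

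### 3.2. The Lax–Oleinik regularization

For small $\epsilon,\delta>0$ and $(t,x)\in\mathbb R\times\mathbb T^d$, set
$$
\begin{aligned}
U(t,x)&=\max_{(s,y)\in\overline Q}\Big\{u(s,y)-a_\epsilon(y,x)-\frac{(t-s)^2}{2\delta}\Big\},\\
V(t,x)&=\min_{(s,y)\in\overline Q}\Big\{v(s,y)+a_\epsilon(x,y)+\frac{(t-s)^2}{2\delta}\Big\}.
\end{aligned}
$$
The functions $-U$ and $V$ are semiconcave. Their Lipschitz and semiconcavity constants in the space variable are bounded by a constant $C_\epsilon$ independent of $\delta$. Second derivatives are understood a.e., in the sense of Alexandrov.

Let $(s,y)$ be optimal for a point $(t,x)$ with $t\le T$. Comparing with $(\max(t,0),y)$ gives
$$|s-\max(t,0)|<t_\delta:=C\sqrt\delta .$$
Comparing with $(s,x)$ shows that the action is at most $C$. Since $H$ is constant along a minimizing curve, (5) shows that $\langle p\rangle$ has a constant order of magnitude along it, and that
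$$
\epsilon\langle p\rangle^r\le C,\qquad\operatorname{dist}(x,y)\le C\epsilon\langle p\rangle^{r-1}\le C\epsilon^{1/r}. \tag{13}
$$

It follows that, as $\epsilon,\delta\to0$ and $z_\epsilon\to z$ in $\overline Q$,
$$
U\ge u-C\epsilon,\quad\limsup U(z_\epsilon)\le u(z),\qquad V\le v+C\epsilon,\quad\liminf V(z_\epsilon)\ge v(z). \tag{14}
$$

The next lemma is the key point. The cost $\alpha$ is transported without error, and the error in the equation carries the density as a factor.

**Lemma 3.2.** *Let $\omega=C\epsilon^{1/r}$ with $C$ large. The following holds at almost every $(t,x)$ with $t<T-t_\delta$, where $(s,y)$ denotes a corresponding optimal point.*

*(i) We have $\alpha_V\ge0$. If $s=0$, then $\alpha_V\ge f(y,m_0(y))$. If $s>0$, then $\mathcal G[V]\ge-\omega\,m_V\langle DV\rangle^r$.*

*(ii) If $s=0$, then $\alpha_U\le f(y,m_0(y))$. If $s>0$, then $\mathcal G[U]\le\omega\,m_U\langle DU\rangle^r$.*

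*Proof.* By Alexandrov's theorem, it suffices to prove (i) for a function $\xi$ touching $V$ from below at $(t,x)$. Let $\alpha=\alpha_\xi(t,x)$. Let $(\gamma,p)$ be a minimizing trajectory from $x$ to $y$, extended beyond $[0,\epsilon]$ by the Hamiltonian flow. Varying its initial point gives $D\xi(t,x)=p(0)$.

Define the $C^1$ matrix field
$$e(\theta)=\big(\chi(\gamma(\theta),\alpha)\,H_{pp}(\gamma(\theta),p(\theta))\big)^{1/2}\quad\text{if }\alpha>0,\qquad e\equiv I\quad\text{otherwise}.$$
For small $(\tau,h)\in\mathbb R\times\mathbb R^d$ let $\gamma_{\tau,h}(\theta)=\gamma(\theta+\tau)+e(\theta)h$. The formula
$$
\zeta\big(s+\tau,\gamma_{\tau,h}(\epsilon)\big)=\xi\big(t+\tau,\gamma_{\tau,h}(0)\big)-\int_0^\epsilon L(\gamma_{\tau,h},\dot\gamma_{\tau,h})\,d\theta-\frac{(t-s)^2}{2\delta} \tag{15}
$$
defines a $C^2$ function $\zeta$ near $(s,y)$, which touches $v$ from below at that point. Differentiating in $h$ gives $D\zeta(s,y)=p(\epsilon)$.

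For $h=0$, (15) says that the two functions
$$
\tau\mapsto\xi(t+\tau,\gamma(\tau))+\int_0^\tau L(\gamma,\dot\gamma),\qquad
\tau\mapsto\zeta(s+\tau,\gamma(\epsilon+\tau))+\int_\epsilon^{\epsilon+\tau}L(\gamma,\dot\gamma)
$$
differ by a constant. The derivative of the first one is
$$-\alpha_\xi(t+\tau,\gamma(\tau))+\big[H(\gamma,D\xi)+D\xi\cdot\dot\gamma+L(\gamma,\dot\gamma)\big].$$
The bracket is $C^1$, nonnegative and zero at $\tau=0$, so its derivative vanishes there. The same is true for $\zeta$. Hence, at the respective contact points,
$$
\alpha_\zeta=\alpha_\xi,\qquad(\partial_t+b_\zeta\cdot D)\alpha_\zeta=(\partial_t+b_\xi\cdot D)\alpha_\xi . \tag{16}
$$
The first identity proves the assertions about $\alpha_V$.

Assume now $\alpha>0$. Along the trajectory, $|\dot\gamma|\le C\langle p\rangle^{r-1}$ and $|\dot p|\le C\langle p\rangle^r$. So (H2) and (3) give
$$|e|\le C\alpha^{1/2}\langle p\rangle^{r/2-1},\qquad|\dot e|\le C\alpha^{1/2}\langle p\rangle^{3r/2-2}.$$
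Take the Laplacian of (15) with respect to $h$. By (6), the values of $\chi\operatorname{tr}(H_{pp}D^2\zeta)$ and $\chi\operatorname{tr}(H_{pp}D^2\xi)$ at the contact points differ by at most
$$C\int_0^\epsilon\big(|L_{xx}||e|^2+|L_{xv}||e||\dot e|+|L_{vv}||\dot e|^2\big)\le C\epsilon\alpha\langle p\rangle^{2r-2}.$$
The remaining term of (8) is $\chi(\operatorname{tr}H_{xp}+\nu\cdot H_p)$. Its derivative along the trajectory, with $\alpha$ fixed, is $O(\alpha\langle p\rangle^{2r-2})$. Together with (16) and (13), this yields
$$|\mathcal N[\xi](t,x)-\mathcal N[\zeta](s,y)|\le C\epsilon\alpha\langle p\rangle^{2r-2}\le C\epsilon^{1/r}\alpha\langle p\rangle^r .$$
If $s>0$, then $\mathcal N[\zeta](s,y)\ge0$. Since $\alpha M_\alpha\le CM$, (i) follows.

For (ii), parametrize the minimizer from $y$ to $x$ by $[-\epsilon,0]$, and use (15) with $\epsilon,\delta$ replaced by $-\epsilon,-\delta$. Then $\zeta$ touches $u$ from above, and the computation is unchanged. ∎

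### 3.3. Integral inequalities

For $W\in\{U,V\}$, a time $t_\epsilon$ to be chosen, and a Lipschitz function $\zeta$ vanishing near $t=T$, let
$$\mathcal R_W(\zeta)=-\iint m_W(\partial_t\zeta+b_W\cdot D\zeta)-\int_{\mathbb T^d}(m_W\zeta)(t_\epsilon).$$
Double integrals involving $U$ or $V$ are always restricted to $t_\epsilon<t<T$. We shall use the identity
$$
-(\partial_tW+b_W\cdot DW)=\alpha_W+L(x,b_W). \tag{17}
$$

**Proposition 3.3.** *One can choose $\delta=\delta(\epsilon)$ and $t_\epsilon>0$, both tending to $0$ with $\epsilon$, so that the following holds for every $T'<T$.*

*(i) $(m_U(t_\epsilon)-m_0)_+$ and $(m_0-m_V(t_\epsilon))_+$ tend to $0$ in $L^1(\mathbb T^d)$.*

*(ii) $\iint_{t<T'}\big(m_W^q+m_W\langle DW\rangle^r\big)$ stays bounded as $\epsilon\to0$, for $W=U,V$.*

*(iii) If $\zeta_\epsilon\ge0$ are Lipschitz, uniformly bounded, and vanish for $t\ge T'$, then $\mathcal R_U(\zeta_\epsilon)\le o(1)$ and $\mathcal R_V(\zeta_\epsilon)\ge-o(1)$.*

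*Proof. Step 1: renormalized inequalities.* Let $\beta(x,m)\ge0$ be $C^1$, nondecreasing in $m$, and independent of $m$ for small $m$. We claim that, with $\beta=\beta(x,m_V)$,
$$
\partial_t\beta+\operatorname{div}(\beta b_V)\ge\beta_m\mathcal G[V]+(\beta-m_V\beta_m)\operatorname{div}b_V+\beta_x\cdot b_V . \tag{18}
$$
Here the left side is a distribution and the right side is computed pointwise a.e.

For a smooth function $\xi$ in place of $V$, (18) is an identity. Its right side has the form $-\operatorname{tr}(A(x,\nabla\xi)\nabla^2\xi)+A_0(x,\nabla\xi)$, with $A\ge0$ and $A,A_0$ continuous. Apply this identity to mollifications of $V$. Their gradients are locally bounded, their Hessians are bounded above, and both converge a.e. Fatou's lemma gives (18). The reverse inequality holds for $U$. Note also that $\operatorname{div}b_V\ge-C_\epsilon$ and $\operatorname{div}b_U\le C_\epsilon$.

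Let $\pi_\eta$ be a $C^1$ convex function equal to $\eta$ on $[0,\eta/2]$ and to $m$ on $[2\eta,\infty)$. Then $0\le\pi_\eta'\le1$, and both $\pi_\eta-m$ and $\pi_\eta-m\pi_\eta'$ take values in $[0,\eta]$. We use $\beta=\pi_\eta$ and Lemma 3.2, and let $\eta\to0$. In $(t_\delta,T-t_\delta)\times\mathbb T^d$ we get
$$
\begin{aligned}
\partial_tm_V+\operatorname{div}(m_Vb_V)&\ge-\omega\,m_V\langle DV\rangle^r,\\
\partial_tm_U+\operatorname{div}(m_Ub_U)&\le\omega\,m_U\langle DU\rangle^r .
\end{aligned}\tag{19}
$$

*Step 2: the initial layer.* By Lemma 3.2 and (13), there is $\eta=\eta(\epsilon)>0$, tending to $0$, such that $m_V\ge m_0-\eta$ and $m_U\le m_0+\eta$ at almost all points whose optimal time is $s=0$. Choose smooth functions $n^\pm(x)$ with $\eta\le\pm(n^\pm-m_0)\le2\eta$, and let $G(a)=(1+a_+^2)^{1/2}-1$. We apply (18) and its analogue to
$$\beta=C_0-G(n^--\pi_\eta(m))\ \text{ for }V,\qquad\beta=C_0+G(m-n^+)\ \text{ for }U.$$
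For $C_0$ large, $\beta\ge0$ and $0\le\beta-m\beta_m\le C$ in both cases. Moreover $\beta_m=0$ at the points where $s=0$, and in the first case $m\beta_m$ is bounded.

Let $y(t)$ denote either $\int G(n^--\pi_\eta(m_V))\,dx$ or $\int G(m_U-n^+)\,dx$. Integrating in space and using Lemma 3.2, we find
$$y'\le C_\epsilon(1+y)\quad\text{in distributions on }(-\infty,T-t_\delta),$$
with $C_\epsilon$ independent of $\delta$.

For $t<-t_\delta$ we have $\alpha_V\ge t_\delta/\delta-C$ and $\alpha_U\le-t_\delta/\delta+C_\epsilon$. So $y=0$ there when $\delta$ is small. By Gronwall's lemma we can fix $\delta(\epsilon)\le\epsilon$ so that $y\le\epsilon$ a.e. in $(t_\delta,2t_\delta)$. Choose $t_\epsilon$ in this interval to be a Lebesgue point of $t\mapsto(m_U(t),m_V(t))\in L^1\times L^1$. Jensen's inequality gives (i).

By (19), for every Lipschitz $\zeta\ge0$ vanishing for $t\ge T-t_\delta$,
$$
\mathcal R_U(\zeta)\le\omega\iint m_U\langle DU\rangle^r\zeta,\qquad\mathcal R_V(\zeta)\ge-\omega\iint m_V\langle DV\rangle^r\zeta . \tag{20}
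$$

*Step 3: energy.* Let $T'<T''<T$ and $\varphi(t)=(T''-t)_+^{q'}$, so that $|\varphi'|=q'\varphi^{1/q}$. Let $R$ bound $|U|$ and $|V|$ on $\overline Q$, uniformly in $\epsilon$. In (20) take $\zeta=\varphi(R+U)$ for $U$, and $\zeta=\varphi(R-V)$ for $V$. The term at $t_\epsilon$ is bounded by (i) in the first case, and has the favorable sign in the second. By (17),
$$\iint\varphi\,m_W\big(\alpha_W+L(x,b_W)\big)\le C+C\iint\varphi^{1/q}m_W+C\omega\iint\varphi\,m_W\langle DW\rangle^r .$$
Now $m_W\alpha_W\ge cm_W^q-C$ and $L(x,b_W)\ge c\langle DW\rangle^r-C$. Young's inequality gives (ii) once $\omega$ is small. Then (iii) follows from (20). ∎

## 4. Proof of the comparison principle

For $\eta>0$, semicontinuity provides a smooth $g$ with $u(T)-\eta\le g\le v(T)$. We apply Proposition 3.1 to $u-\eta$ and $v$, and subtract $\eta$ once more from the resulting subsolution. Since $\eta$ is arbitrary, it is enough to prove Theorem 2.2 when $u$ and $v$ satisfy (9) and $u(T)<v(T)$.

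Let $U,V$ be as in Proposition 3.3 and put $Z=(U-V)_+$. By (14), there is $T'<T$ such that $Z=0$ for $T'\le t\le T$ and all small $\epsilon$.

*Step 1: there are no players where $U$ exceeds $V$.* We prove that
$$
\iint m_UZ\to0 . \tag{21}
$$
By convexity of $H$,
$$
-(\partial_t+b_V\cdot D)(U-V)\le\alpha_U-\alpha_V\le-(\partial_t+b_U\cdot D)(U-V). \tag{22}
$$
Set $\mathcal D=(m_U-m_V)(\alpha_U-\alpha_V)\ge0$. From $\mathcal R_U(Z)-\mathcal R_V(Z)\le o(1)$ and Proposition 3.3(i), we get
$$\iint_{U>V}\mathcal D\le\int\big((m_U-m_V)Z\big)(t_\epsilon)+o(1)\le o(1).$$

For every $\eta\in(0,1)$ we have the pointwise bounds
$$
m_V(\alpha_U-\alpha_V)\le\eta\,m_V\alpha_V+C_\eta\mathcal D, \tag{23}
$$
$$
|m_U-m_V|\le\eta(1+m_U+m_V)+C_\eta\mathcal D. \tag{24}
$$
Both follow from (4). If $\alpha_U>(1+\eta)\alpha_V>0$, then $m_U-m_V\ge c_\eta m_V$. If $|m_U-m_V|>\eta(1+m_U+m_V)$, then the larger density exceeds $\eta$ and the ratio of the smaller to the larger is at most $1-\eta$, so $|\alpha_U-\alpha_V|\ge c_\eta$.

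By (24) and the energy bound, $\iint_{U>V}|m_U-m_V|\to0$. Next, the inequality $\mathcal R_V((t-t_\epsilon)Z)\ge-o(1)$, combined with (22) and (23), gives
$$\iint m_VZ\le\iint_{U>V}(t-t_\epsilon)\,m_V(\alpha_U-\alpha_V)+o(1)\le C\eta+o(1).$$
These two facts prove (21).

*Step 2: an open set on which $u>v$.* Suppose that $\max(u-v)>0$. For small $\eta>0$, the function $u-v-\eta(T-t)$ has a positive maximum at some $z_0=(t_0,x_0)$ with $t_0<T$. Put $4\lambda=(u-v)(z_0)>0$.

By (7), for small $h>0$ there is an action-minimizing curve $\gamma$ on $[t_0,t_0+h]$ with $\gamma(t_0)=x_0$ and
$$
v(z_0)\ge v(z_h)+\int_{t_0}^{t_0+h}L(\gamma,\dot\gamma),\qquad z_h=(t_0+h,\gamma(t_0+h)). \tag{25}
$$
The action is bounded, so $z_h\to z_0$ as $h\to0$. By lower semicontinuity of $v$, (25) and (5) then force $\int|\dot\gamma|^{r'}\to0$.

Let $z$ be a point of the open arc $\{(t,\gamma(t)):t_0<t<t_0+h\}$. Apply (9) to $u$ between $z_0$ and $z$, and to $v$ between $z$ and $z_h$. By Jensen's inequality, both error terms are at most $C\int(1+|\dot\gamma|^{r'})$, and they depend continuously on $z$. Also $v(z_h)\le v(z_0)+Ch$. Hence, for a fixed small $h$, the open arc has an open neighborhood $\mathcal O\subset Q$ in which
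$$u\ge u(z_0)-\lambda,\qquad v\le v(z_0)+\lambda .$$

By (14), $Z\ge\lambda$ in $\mathcal O$ for small $\epsilon$. So $m_U\to0$ in $L^1_{\rm loc}(\mathcal O)$ by (21). Since $(\alpha_U)_+=f(x,m_U)$ is locally bounded in $L^{q'}$ there, also $(\alpha_U)_+\to0$ in $L^1_{\rm loc}(\mathcal O)$.

*Step 3: conclusion.* Let $t_0<t_1<t_2<t_0+h$. For a.e. $y$ in a small ball $B_\rho$,
$$
U(t_1,\gamma(t_1)+y)\le U(t_2,\gamma(t_2)+y)+\int_{t_1}^{t_2}\big(L(\gamma+y,\dot\gamma)+\alpha_U(t,\gamma+y)\big)\,dt .
$$
Average over $B_\rho$ and let $\epsilon\to0$. Since $U\to u$ pointwise and boundedly, the averaged inequality holds for $u$, without the term $\alpha_U$.

We now let $\rho\to0$, and then $t_1\to t_0$ and $t_2\to t_0+h$. We use (9) from the point $z_0$ on the left side, and upper semicontinuity on the right side. The result is
$$u(z_0)\le u(z_h)+\int_{t_0}^{t_0+h}L(\gamma,\dot\gamma).$$
With (25), this gives $(u-v)(z_h)\ge(u-v)(z_0)$. Then $u-v-\eta(T-t)$ is strictly larger at $z_h$ than at $z_0$, a contradiction. ∎

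## 5. Existence and link with the mean field game system

This section proves Theorem 2.3.

### 5.1. Existence of a viscosity solution

We use Perron's method [11, Section 4]. Let $\Phi$ be the supremum of all subsolutions $u$ with $u(T)\le\phi_T$. For smooth $g_1\le\phi_T\le g_2$ we have $\psi^-_{g_1}\le\Phi\le\psi^+_{g_2}$. So the semicontinuous envelopes $\Phi^*$ and $\Phi_*$ both equal $\phi_T$ at time $T$.

Strictness is an open condition, so Lemma 2.4 shows that $\Phi^*$ is a subsolution. Suppose a function $\xi$ touched $\Phi_*$ from below at a point $z_0$, with $t_0<T$, at which it is a strict subsolution. Replacing $\Phi^*$ near $z_0$ by $\max(\Phi^*,\xi+\eta-|z-z_0|^4)$, with $\eta>0$ small, would give an admissible subsolution exceeding $\Phi$ somewhere. Hence $\Phi_*$ is a supersolution.

By Theorem 2.2, $\phi=\Phi$ is continuous and is the only viscosity solution.

### 5.2. A duality lemma

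The following lemma adapts the duality inequalities of [6] and [7, Lemma 2.7].

We call $(m,w)$ a *flow* if $0\le m\in L^q(Q)$, $\partial_tm+\operatorname{div}w=0$, $m(0)=m_0$, and $mL(x,w/m)\in L^1(Q)$. Where $m=0$, the last expression is $0$ if $w=0$ and $+\infty$ otherwise. For a flow, $t\mapsto m(t)$ is weakly continuous on $[0,T]$ with values in measures. We denote by $(m^j,w^j)$ its space-time mollifications.

**Lemma 5.1.** *Let $(m,w)$ be a flow and $a\in L^{q'}(Q)$. Let $\psi\in C(\overline Q)\cap BV(Q)$ satisfy $D\psi\in L^r$, $\psi(T)=\phi_T$ and $\lambda:=\partial_t\psi+a-H(x,D\psi)\ge0$. Put*
$$
\Gamma(m,w;\psi,a)=\iint_Qm\big(a+L(x,w/m)\big)+\int\phi_T\,dm(T)-\int\psi(0)m_0,
$$
$$Y=mH(x,D\psi)+w\cdot D\psi+mL(x,w/m)\ge0 .$$
*Then $\Gamma\ge\iint_Q(m\lambda^{ac}+Y)$. If $\Gamma=0$, then $m^j\partial_t\psi+w^j\cdot D\psi$ converges to $-m(a+L(x,w/m))$ locally in total variation.*

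*Proof.* Let $Y^j$ be defined as $Y$, with $(m^j,w^j)$ in place of $(m,w)$. Then
$$m^j\partial_t\psi+w^j\cdot D\psi+m^j\big(a+L(x,w^j/m^j)\big)=m^j\lambda+Y^j\ge0 .$$

We have $m^jL(x,w^j/m^j)\to mL(x,w/m)$ in $L^1_{\rm loc}$. Indeed, Jensen's inequality and $|L_x|\le C(L+C)$ bound this sequence above by one that has this limit. It is bounded below by $-Cm^j$, and its pointwise lower limit is at least $mL(x,w/m)$.

For $0\le\varphi\in C_c^\infty(0,T)$, the continuity equation therefore gives
$$\lim_j\iint_Q\varphi\,(m^j\lambda+Y^j)=\iint_Q\varphi\,m\big(a+L(x,w/m)\big)-\iint_Q\varphi'\psi\,m .$$
The right side increases to $\Gamma$ along cutoffs $\varphi\uparrow1$. Fatou's lemma gives the inequality. If $\Gamma=0$, the limit vanishes for every $\varphi$, which proves the last assertion. ∎

### 5.3. The viscosity solution is a weak solution

We apply Proposition 3.3 with $u=v=\phi$. Then $U,V\to\phi$ uniformly on $\overline Q$. Below, $\varphi(t)$ is any smooth nonincreasing function equal to $1$ near $0$ and to $0$ near $T$.

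*Step 1: no mass is created.* Take $\zeta_\epsilon=\varphi\,(U-V+\|U-V\|_{L^\infty(Q)})$, which is nonnegative and tends uniformly to $0$. From $\mathcal R_U(\zeta_\epsilon)-\mathcal R_V(\zeta_\epsilon)\le o(1)$ and (22), we get $\iint\varphi\mathcal D\to0$. By (24), $\iint_{t<T'}|m_U-m_V|\to0$ for every $T'<T$. Hence
$$\mathcal R_V(\varphi)+\int m_V(t_\epsilon)=\mathcal R_U(\varphi)+\int m_U(t_\epsilon)+o(1)\le\int m_0+o(1).$$
By Proposition 3.3, this forces $\mathcal R_V(\varphi)\to0$ and $m_V(t_\epsilon)\to m_0$ in $L^1$.

Now let $\zeta_\epsilon$ be uniformly bounded Lipschitz functions of any sign, vanishing for $t\ge T'$. Choose $\varphi=1$ on $[0,T']$ and apply Proposition 3.3(iii) to $C\varphi\pm\zeta_\epsilon$. We obtain
$$
\mathcal R_V(\zeta_\epsilon)\to0. \tag{26}
$$

*Step 2: passage to the limit.* Extend $m_V$, $m_Vb_V$ and $\alpha_V=f(x,m_V)$ by zero for $t<t_\epsilon$. On each set $\{0<t<T'\}$ they are bounded, respectively, in $L^q$, in some $L^s$ with $s>1$, and in $L^{q'}$. Let $m$, $w$ and $\alpha\ge0$ be their weak limits along a subsequence. By (26), $(m,w)$ solves the continuity equation with initial datum $m_0$.

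Integrating $H(x,DV)=\alpha_V+\partial_tV$ bounds $DV$ in $L^r_{\rm loc}(Q)$. By convexity,
$$
-\partial_t\phi+H(x,D\phi)\le\alpha\quad\text{in distributions}. \tag{27}
$$

We use (26) with $\zeta_\epsilon=\varphi V$, together with (17) and $m_V\alpha_V=F(x,m_V)+F^*(x,\alpha_V)$. Weak lower semicontinuity gives
$$\iint_Q\varphi\,\big(F(x,m)+F^*(x,\alpha)+mL(x,w/m)\big)\le\int\phi(0)m_0+\iint_Q\varphi'\phi\,m .$$
The right side is at most $2\|\phi\|_\infty\int m_0$. Letting $\varphi\uparrow1$, we see that $(m,w)$ is a flow and $\alpha\in L^{q'}(Q)$. Then (27) implies $D\phi\in L^r(Q)$ and $\phi\in BV(Q)$. The limit inequality reads
$$\iint_Q\big(F(x,m)+F^*(x,\alpha)-m\alpha\big)+\Gamma(m,w;\phi,\alpha)\le0 .$$

Both terms are nonnegative, so both vanish. The first gives $\alpha=f(x,m)$. By Lemma 5.1, the second gives $w=-mH_p(x,D\phi)$ and $-\partial_t\phi^{ac}+H(x,D\phi)=f(x,m)$ a.e. in $\{m>0\}$. The equality $\Gamma=0$ is then the last condition in the definition of a weak solution. On $\{m=0\}$, (27) gives $-\partial_t\phi^{ac}+H(x,D\phi)\le0$. So the formula for $m$ in Theorem 2.3 holds a.e.

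### 5.4. Uniqueness of the weak solution

We follow the strategy of [6]. Let $(m',\phi')$ be a weak solution with $-\partial_t\phi'+H(x,D\phi')\ge0$ in the viscosity sense, and put $w'=-m'H_p(x,D\phi')$. By definition, $(m',w')$ is a flow and $\Gamma(m',w';\phi',f(\cdot,m'))=0$. Therefore
$$
\Gamma(m,w;\phi',f(\cdot,m'))+\Gamma(m',w';\phi,f(\cdot,m))=-\iint_Q(m-m')\big(f(x,m)-f(x,m')\big).
$$
By Lemma 5.1, $m=m'$ and $\Gamma(m,w;\phi',f(\cdot,m))=0$.

The same lemma shows that $(m^j\partial_t+w^j\cdot D)(\phi-\phi')\to0$ locally in total variation. Multiplying by the continuous function $\phi-\phi'$, we find that $\int(\phi-\phi')^2(t)\,dm(t)$ is constant in time. It vanishes at $t=T$. So $m=0$ a.e. in the open set $\{\phi\ne\phi'\}$.

In this set $-\partial_t\phi+H(x,D\phi)\le0$ in distributions. Thus $-\partial_t\phi-\dot\gamma(t)\cdot D\phi\le L(x,\dot\gamma(t))$ there, for any $C^1$ curve $\gamma$. If the graph of $\gamma$ lies in the set, averaging over its translates shows that $\phi(t,\gamma(t))+\int^tL(\gamma,\dot\gamma)$ is nondecreasing.

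Suppose $\phi-\phi'-\eta(T-t)$ had a positive maximum for some $\eta>0$. We apply (7) to $\phi'$ at a maximum point, with $h$ small, and reach the same contradiction as at the end of Section 4. So $\phi\le\phi'$, and by symmetry $\phi=\phi'$. This completes the proof of Theorem 2.3. ∎

## 6. Application to a monotone scheme

In this section $H(x,p)=\frac12|p|^2-\ell(x)$ with $\ell\in C^3(\mathbb T^d)$, and $f=f(m)$ satisfies (H1). Then
$$\mathcal N[\xi]=(\partial_t+b_\xi\cdot D)\alpha_\xi-\chi\Delta\xi .$$

Let $h=T/N$. We consider functions $\psi$ on the grid $\{0,h,\dots,T\}\times N^{-2}\mathbb Z^d$ that are periodic in space. We denote by $\Delta_h$ the usual $(2d+1)$-point Laplacian. With
$$c_h(x,y)=\frac{|x-y|^2}{2h}+\frac h2\big(\ell(x)+\ell(y)\big),$$
and with $y$ ranging over the space grid, set
$$
\begin{aligned}
\alpha_h^+[\psi](t,x)&=h^{-1}\max_y\{\psi(t,x)-\psi(t+h,y)-c_h(x,y)\},\\
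\alpha_h^-[\psi](t,x)&=h^{-1}\max_y\{\psi(t-h,y)-\psi(t,x)-c_h(y,x)\}.
\end{aligned}
$$
The scheme requires $\psi(T)=\phi_T$ and $S_h[\psi]=0$ at all nodes with $t<T$, where
$$
S_h[\psi]=\begin{cases}\alpha_h^+[\psi]-f(m_0)&\text{if }t=0,\\[2pt]
\alpha_h^+[\psi]-f\big(M(\alpha_h^-[\psi])\,e^{h\Delta_h\psi}\big)&\text{if }0<t<T.\end{cases}
$$
One can read $M(\alpha_h^-)$ as the density arriving at the node, and $e^{h\Delta_h\psi}$ as its compression during one step.

**Theorem 6.1.** *For $H$ and $f$ as above and data satisfying (H3), the scheme has a solution for all large $N$, which is the limit of a monotone iteration. Any family of solutions $\phi_h$ converges uniformly on the grid, as $N\to\infty$, to the value function $\phi$ of Theorem 2.3.*

*Proof. Monotonicity.* The operator $S_h$ is unchanged when a constant is added to $\psi$. At each node it is continuous and nonincreasing in the values at the other nodes. It increases strictly from $-\infty$ to $+\infty$ with the value at the node itself.

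*Consistency.* Let $\xi\in C^2(\overline Q)$. Write $y=x\pm hv$ in the definition of $\alpha_h^\pm[\xi]$. The maximizing velocities are bounded. For bounded $v$, the quantity to be maximized, divided by $h$, equals
$$\alpha_\xi-\tfrac12|v-b_\xi|^2\mp\tfrac h2\big(\nabla^2\xi\,(1,v)\cdot(1,v)+D\ell\cdot v\big)+o(h).$$
The admissible velocities form a grid of mesh $O(h)$. Hence, uniformly over the nodes,
$$\alpha_h^\pm[\xi]=\alpha_\xi\pm\tfrac h2(\partial_t+b_\xi\cdot D)\alpha_\xi+o(h).$$
At nodes with $t>0$, this gives $S_h[\xi]=h\mathcal N[\xi]+o(h)$ locally in $\{\alpha_\xi>0\}$, and $S_h[\xi]=\alpha_\xi+o(1)$ locally in $\{\alpha_\xi<0\}$. At $t=0$ it gives $S_h[\xi]=\alpha_\xi-f(m_0)+o(1)$.

So if $\xi$ is a strict supersolution at a point, then $S_h[\xi]>0$ at all nodes in a fixed neighborhood, for small $h$. Likewise $S_h[\xi]<0$ near a point where $\xi$ is a strict subsolution.

*Existence and stability.* Let $g_1\le\phi_T\le g_2$ be smooth. For small $h$, we have $S_h[\psi_{g_1}^-]<0<S_h[\psi_{g_2}^+]$ at all nodes with $t<T$. By monotonicity, every solution of the scheme lies between these two barriers.

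Start from $\psi_{g_1}^-$, with terminal values $\phi_T$. At each step, replace the value at every node with $t<T$ by the root of its scalar equation, the other values being frozen. The iterates increase and stay below $\psi_{g_2}^+$, so they converge to a solution.

*Convergence.* We argue as in [4]. Let $\overline\phi$ and $\underline\phi$ be the upper and lower relaxed limits of $\phi_h$. By the barriers, they are bounded and equal $\phi_T$ at time $T$.

Suppose $\xi$ touches $\overline\phi$ from above at a point $z$, with $t<T$, at which $\xi$ is a strict supersolution. We may assume that the contact is strict and global. Along a subsequence, $\phi_h-\xi$ attains its maximum at nodes $z_h\to z$. Monotonicity gives $S_h[\xi](z_h)\le0$, which contradicts consistency.

By Lemma 2.4, $\overline\phi$ is a subsolution. In the same way $\underline\phi$ is a supersolution. Theorem 2.2 gives $\overline\phi\le\phi\le\underline\phi$, which is the uniform convergence. ∎
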